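# On the regularity needed for rigidity when topological entropy equals restoration entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawan proved that if the topological entropy and the restoration entropy of a topologically mixing $C^2$-Anosov diffeomorphism agree, then all invariant measures have the same integrated sum of positive Lyapunov exponents. We determine what remains of this statement for topologically mixing $C^1$-Anosov diffeomorphisms. If the two entropies agree and the distortion of the unstable Jacobian over $n$ steps is $O(n^\kappa)$, then every invariant measure satisfies $\int\lambda^+\,d\mu\ge(1-\kappa)h_{\rm top}+\kappa h_\mu$. Examples on the $2$-torus show that this bound is optimal for every $\kappa\in(0,1)$. We also characterize the concave moduli of continuity of the derivative for which Kawan's conclusion holds. In particular, it holds for every modulus $o(1/\log(1/t))$, and it fails for the modulus $1/\log(1/t)$ arbitrarily $C^1$-close to Arnold's Cat Map.

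## 1. Introduction

This paper studies systems for which robust state estimation needs no more channel capacity than non-robust estimation. The two critical capacities are the topological entropy $h_{\rm top}$, see [1], and the restoration entropy $h_{\rm res}\ge h_{\rm top}$ of Matveev and Pogromsky [2,3]. Kawan [4] showed that, for a topologically mixing $C^2$-Anosov diffeomorphism $T$, the equality $h_{\rm top}(T)=h_{\rm res}(T)$ forces $\int\lambda^+d\mu$ to be independent of the invariant measure $\mu$. Here $\lambda^+$ is the sum of the positive Lyapunov exponents. All of these quantities make sense for $C^1$-maps, so one can ask how much smoothness this rigidity needs, and what replaces it when it fails.

Our first result is a lower bound. Let $T$ be a topologically mixing $C^1$-Anosov diffeomorphism with $h_{\rm top}(T)=h_{\rm res}(T)$. Suppose that the polynomial growth exponent $\kappa=\kappa(T)$ of the distortion of its unstable Jacobian, defined in (3) below, is finite. Then
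$$\int\lambda^+d\mu\ \ge\ (1-\kappa)\,h_{\rm top}(T)+\kappa\,h_\mu(T)$$
for every invariant measure $\mu$ (Theorem 1). For $\kappa=0$ this gives Kawan's conclusion, and for $\kappa=1$ it is Ruelle's inequality. For every $\kappa$ in between, examples on $\mathbb T^2$ come arbitrarily close to equality (Theorem 2). If $T$ also preserves a volume, then $\kappa<1$ already forces constancy (Corollary 1).

We then characterize the admissible concave moduli of continuity $\omega$ of $DT$ (Theorem 3). Kawan's conclusion holds for all topologically mixing Anosov diffeomorphisms of class $C^{1+\omega}$ if and only if
$$\liminf_{r\downarrow0}\frac{1}{\log\log(1/r)}\int_r^1\frac{\omega(t)}{t}\,dt=0.\tag{W}$$
When (W) fails, we find $C^{1+\omega}$-maps arbitrarily $C^1$-close to the Cat Map for which the two entropies agree, although $\int\lambda^+d\mu<h_{\rm top}$ for every invariant measure except the entropy-maximizing one.

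The closest earlier work concerns potentials over a fixed map. Equality of the two entropies makes the entropy-maximizing measure a maximizing measure of the logarithmic unstable Jacobian $J$, and an equilibrium state of $tJ$ for all $t\ge-1$. If $J$ is Dini continuous, constancy therefore follows from Bousch's version of the Mañé lemma [5]. Jenkinson and Zhao [6] showed that this lemma fails for every non-Dini concave modulus.

Condition (W) is the *weak log-log Dini condition* of Jiang, Li and Sun [7]. They proved that it excludes freezing phase transitions over mixing expanding covering maps. The sufficiency of (W) in Theorem 3 is the Anosov counterpart of their result, and we claim little novelty for that implication. When (W) fails, they construct a potential on a full shift that freezes on a proper subshift. Such a potential cannot serve here, since the frozen state has to be the fully supported entropy-maximizing measure. Our contributions are the inequality with its optimal constant, Corollary 1, and the examples.

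Continuous functions with a prescribed ergodic measure as their unique maximizing measure exist by [8], and an explicit one for Haar measure is given in [9]. Pressure functions of continuous potentials are also very flexible [10]. We have to control the maximizing measure, the pressure and the modulus of continuity at the same time. To do so, we borrow the recursion of the hierarchical pinning model of Derrida, Hakim and Vannimenus [11], see also [12], and run it along orbits. We then realize the resulting potential as an unstable Jacobian. For Hölder potentials, such realizations are due to Cawley [13], see also [14]. Our potentials are not even Dini continuous, so we give a separate construction, based on an averaging argument in the style of Patterson [15].

Section 2 collects the tools we need, and Section 3 recalls restoration entropy. Section 4 contains the results and their proofs, and Section 5 discusses what is left open.

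## 2. Tools from dynamical systems

**Notation:** Logarithms are natural unless a base is indicated. Manifolds are compact, smooth and without boundary. We write $\mathcal M_T$ for the set of $T$-invariant Borel probability measures and $S_ng=\sum_{i=0}^{n-1}g\circ T^i$ for Birkhoff sums over the map under consideration. The Bowen ball $B_n(x,\varepsilon)$ consists of all $y$ with $d(T^ix,T^iy)\le\varepsilon$ for $0\le i<n$. The letter $C$ denotes constants that may change from line to line.

### 2.1. Entropy and pressure

For a continuous function $g$, the topological pressure satisfies $P(g)=\sup_{\mu\in\mathcal M_T}(h_\mu(T)+\int g\,d\mu)$. If $T$ is expansive, the entropy is upper semicontinuous in $\mu$, and [16, Thm. 9.12] gives
$$h_\mu(T)=\inf_{g}\Big(P(g)-\int g\,d\mu\Big).\tag{1}$$
On a manifold, the infimum can be taken over smooth $g$. We also use the standard identity
$$\lim_{n\to\infty}\frac1n\max S_ng=\max_{\mu\in\mathcal M_T}\int g\,d\mu.\tag{2}$$

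### 2.2. Anosov diffeomorphisms and distortion

Let $T:M\to M$ be a $C^1$-Anosov diffeomorphism with splitting $E^u\oplus E^s$, and put $J(x):=\log|\det DT(x)_{|E^u_x}|$. This function is continuous, and $\int\lambda^+d\mu=\int J\,d\mu$ for all $\mu\in\mathcal M_T$. Ruelle's inequality [17] reads $h_\mu(T)\le\int J\,d\mu$.

We define
$$V_N(\varepsilon):=\sup\{|S_nJ(x)-S_nJ(y)|:\ 1\le n\le N,\ x\in M,\ y\in B_n(x,\varepsilon)\}$$
and call
$$\kappa(T):=\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\frac{V_N(\varepsilon)}{\log N}\in[0,\infty]\tag{3}$$
the *distortion exponent* of $T$. A change of Riemannian metric changes $S_nJ$ by a bounded amount, so it does not affect $\kappa(T)$.

For small $\varepsilon$ there are $C>0$ and $\theta\in(0,1)$ such that
$$d(T^ix,T^iy)\le C\theta^{\min\{i,\,n-1-i\}}\quad\text{for } y\in B_n(x,\varepsilon),\ 0\le i<n,\tag{4}$$
see [18, Sec. 6.4].

### 2.3. Symbolic coding

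Suppose in addition that $T$ is topologically mixing, and write $h=h_{\rm top}(T)$. Then $T$ has a unique entropy-maximizing measure $\mu_*$. For small $\varepsilon$ it satisfies $\mu_*(B_n(x,\varepsilon))\le Ce^{-nh}$ for all $x$ and $n$, see [18, Sec. 20.3].

For each $\varepsilon>0$, a Markov partition of diameter less than $\varepsilon$ yields a mixing two-sided subshift of finite type $(\Sigma,\sigma)$ and a finite-to-one factor map $\pi:\Sigma\to M$, see [19,20]. This map preserves entropy and pressure, and every (ergodic) invariant measure has an (ergodic) invariant lift. An *$n$-cylinder* is a nonempty set $Q\subset\Sigma$ obtained by fixing the coordinates $0,\dots,n-1$. If $\xi,\xi'$ lie in the same $n$-cylinder, then $\pi\xi'\in B_n(\pi\xi,\varepsilon)$. Moreover, summing over all $n$-cylinders,
$$P(g)=\lim_{n\to\infty}\frac1n\log\sum_Q\max_Qe^{(S_ng)\circ\pi}.\tag{5}$$

The Parry measure $\hat m$ on $\Sigma$ is ergodic and projects to $\mu_*$. It is a Markov measure, and there is $K\ge1$ such that
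$$K^{-1}e^{-nh}\le\hat m(Q)\le Ke^{-nh},\qquad\int F\cdot(F'\circ\sigma^n)\,d\hat m\le K\int F\,d\hat m\int F'\,d\hat m\tag{6}$$
for all $n$-cylinders $Q$ and all $F,F'\ge0$ that are constant on $n$-cylinders.

### 2.4. Moduli of continuity

A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A diffeomorphism is of class $C^{1+\omega}$ if, in local charts, $\|DT(x)-DT(y)\|\le C\omega(d(x,y))$. Comparing sums with integrals shows that, for any fixed $\theta\in(0,1)$, condition (W) is equivalent to
$$\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\omega(\theta^k)=0.\tag{7}$$
Thus (W) holds if $\omega(t)=o(1/\log(1/t))$, and it fails if $\omega(t)=1/\log(1/t)$ near $0$.

## 3. State estimation and restoration entropy

Let $p(n,x,\varepsilon)$ be the least number of $\varepsilon$-balls that cover the image under $T^n$ of the $\varepsilon$-ball at $x$. The restoration entropy is
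$$h_{\rm res}(T)=\lim_{n\to\infty}\frac1n\limsup_{\varepsilon\downarrow0}\sup_x\log p(n,x,\varepsilon).$$
It is the critical channel capacity for keeping the estimation error below a fixed multiple of the initial error. The topological entropy is the critical capacity for the weaker task of keeping the error small when the initial error is sufficiently small.

For a $C^1$-diffeomorphism, one has
$$h_{\rm res}(T)=\lim_{n\to\infty}\frac1n\max_x\sum_i\max\{0,\log\alpha_i(n,x)\},$$
where $\alpha_i(n,x)$ are the singular values of $DT^n(x)$, see [3] and [4, Sec. 3]. In the Anosov case, the angle between $E^u$ and $E^s$ is bounded below, so the sum equals $S_nJ(x)+O(1)$. By (2),
$$h_{\rm res}(T)=\max_{\mu\in\mathcal M_T}\int\lambda^+d\mu.\tag{8}$$
This is the only property of $h_{\rm res}$ that we use.

## 4. Results

### 4.1. The lower bound

We first relate the distortion exponent to the regularity of $T$.

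**Lemma 1.** *If $T$ is an Anosov diffeomorphism of class $C^{1+\omega}$ and $\omega$ satisfies (W), then $\kappa(T)=0$.*

*Proof.* Embed $M$ in a Euclidean space and use the induced metric. Let $F_x$ be the sum of $E^s_x$ and the normal space at $x$. Extend $DT^q(x)$ by zero on the normal space to a matrix $L(x)$. We fix $q$ so large that $L(x)$ expands $E^u_x$ by a factor of at least $2$ and has norm at most $1/2$ on $F_x$. Note that $\|L(x)-L(y)\|\le C\omega(d(x,y))$.

Decompose vectors as $v=v^u+v^F\in E^u_x\oplus F_x$, and put
$$\delta(x,y):=\max\{|v^F|/|v^u|:0\ne v\in E^u_y\}.$$
By continuity of $E^u$, we have $\delta(x,y)\le1$ when $d(x,y)\le\varepsilon$ and $\varepsilon$ is small. For $v\in E^u_y$, the vector $L(y)v$ then differs from $L(x)v^u+L(x)v^F$ by at most $C\omega(d(x,y))|v^u|$. After decreasing $\varepsilon$, this gives
$$\delta(T^qx,T^qy)\le\tfrac12\delta(x,y)+C\omega(d(x,y)).$$

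Let $y\in B_n(x,\varepsilon)$, and write $\delta_i=\delta(T^ix,T^iy)$ and $\omega_i=\omega(d(T^ix,T^iy))$. Summing the last inequality along the orbit yields $\sum_{i<n}\delta_i\le2q+C\sum_{i<n}\omega_i$. The logarithmic Jacobian of a matrix on a subspace where it is injective depends smoothly on the matrix and the subspace. Hence $|J(T^ix)-J(T^iy)|\le C(\delta_i+\omega_i)$. With (4) and the concavity of $\omega$, we obtain
$$V_N(\varepsilon)\le C\Big(1+\sum_{k=1}^N\omega(\theta^k)\Big).$$
The claim follows from (7). ∎

The idea of the next proof is that a $\mu_*$-typical orbit imitates $\mu$ for $n$ steps about once in every $N=e^{n(h-h_\mu)}$ steps. The expansion lost during such an episode must be recovered in between, and at most about $\kappa\log N$ can be recovered.

**Theorem 1.** *Let $T$ be a topologically mixing $C^1$-Anosov diffeomorphism with $h_{\rm top}(T)=h_{\rm res}(T)$ and $\kappa(T)<\infty$. Then every $\mu\in\mathcal M_T$ satisfies*
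$$0\le h_{\rm top}(T)-\int\lambda^+d\mu\le\kappa(T)\,\big(h_{\rm top}(T)-h_\mu(T)\big).\tag{9}$$

*Proof.* Write $h=h_{\rm top}(T)$. The first inequality follows from (8). For the second, the ergodic decomposition allows us to assume that $\mu$ is ergodic. Put
$$\Delta:=h-\int J\,d\mu,\qquad D:=h-h_\mu(T).$$
We may assume $\Delta>0$. Fix $\delta\in(0,\Delta)$ and $\kappa'>\kappa(T)$. Choose $\varepsilon$ with $\liminf_NV_N(\varepsilon)/\log N<\kappa'$, take a corresponding coding, and let $g:=(J-h)\circ\pi$. By (8), $g$ has nonpositive integral for every invariant measure. By Ruelle's inequality for $\mu_*$, we have $\int g\,d\hat m=0$.

*Step 1: a bound for all orbit segments.* There is $k_0$ such that every $k$-cylinder contains a point fixed by $\sigma^{k+k_0}$. At that point $S_{k+k_0}g\le0$. Hence $S_kg\le V_N(\varepsilon)+k_0\|g\|_\infty$ on $\Sigma$ for all $k\le N$. For infinitely many $N$, this bound is at most $\kappa'\log N$. From now on we consider only such $N$. Cutting an orbit segment into pieces of length at most $N$ gives
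$$S_kg\le(1+k/N)\,\kappa'\log N\qquad\text{for all }k\ge0.\tag{10}$$

*Step 2: segments that imitate $\mu$.* The oscillation of $S_ng$ on $n$-cylinders is $o(n)$, because $g$ is uniformly continuous. Apply the theorems of Birkhoff and of Shannon–McMillan–Breiman to an ergodic lift of $\mu$. For every large $n$, we obtain a union $G_n$ of at least $e^{n(h_\mu(T)-\delta)}$ $n$-cylinders such that
$$S_ng\le-n(\Delta-\delta)\quad\text{on }G_n.\tag{11}$$
By (6), $\hat m(G_n)\ge K^{-1}e^{-n(D+\delta)}$. We choose
$$n:=\Big\lfloor\frac{\log N}{D+2\delta}\Big\rfloor,\qquad\rho:=\frac{\hat m(G_n)}{2n}.$$
Then $\rho N\ge e^{n\delta}/(2Kn)$, which tends to infinity with $N$.

*Step 3: a typical orbit.* Take $\xi\in\Sigma$ whose Birkhoff averages of $g$ and of the indicator of $G_n$ converge to the respective $\hat m$-integrals. For large $L$, we can select $r=\lfloor\rho L\rfloor$ disjoint intervals $[i,i+n)\subset[0,L)$ with $\sigma^i\xi\in G_n$. Indeed, if we select from left to right, each interval uses up at most $n$ visits to $G_n$.

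The rest of $[0,L)$ consists of at most $r+1$ intervals. By (10) and (11),
$$S_Lg(\xi)\le-rn(\Delta-\delta)+(r+1+L/N)\,\kappa'\log N.$$
Divide by $L$ and let $L\to\infty$. The left-hand side tends to $0$, so
$$\Delta-\delta\le\kappa'\Big(1+\frac1{\rho N}\Big)\frac{\log N}{n}.$$
Letting $N\to\infty$ gives $\Delta-\delta\le\kappa'(D+2\delta)$. Finally, let $\delta\downarrow0$ and $\kappa'\downarrow\kappa(T)$. ∎

In the volume-preserving case, the inequality can be improved to full rigidity.

**Corollary 1.** *Let $T$ be as in Theorem 1 with $\kappa(T)<1$. If $T$ preserves a probability measure $\nu$ with a continuous positive density, then $\int\lambda^+d\mu=h_{\rm top}(T)$ for all $\mu\in\mathcal M_T$.*

*Proof.* We use the $C^1$-version of the classical volume lemma: for $\delta>0$ and all sufficiently small $\varepsilon$ there is $C$ with
$$C^{-1}e^{-\delta n}\le\nu(B_n(x,\varepsilon))\,e^{S_nJ(x)}\le Ce^{\delta n}\qquad\text{for all }x,n.\tag{12}$$
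To see this, work in exponential charts along the orbit of $x$. Replace balls by products of unstable and stable $\varepsilon$-balls in adapted norms, which changes radii only by a bounded factor. Slice the resulting Bowen set parallel to $E^u_x$. By the graph transform, $T^{n-1}$ maps each slice onto a graph over the whole unstable $\varepsilon$-ball, and the slopes at all intermediate times are uniformly small when $\varepsilon$ is small. By uniform continuity of $DT$, the logarithmic Jacobian of this map differs from $S_nJ(x)$ by at most $\delta n+C$. Fubini's theorem gives (12).

By the Brin–Katok formula [21], (12) implies $h_\nu(T)=\int J\,d\nu$. With $h=h_{\rm top}(T)$, inequality (9) now reads $h-h_\nu(T)\le\kappa(T)(h-h_\nu(T))$. Since $\kappa(T)<1$, we get $\nu=\mu_*$. The bound $\mu_*(B_n(x,\varepsilon))\le Ce^{-nh}$ and (12) then give $S_nJ\ge n(h-\delta)-C$. Thus $\int J\,d\mu\ge h$ for all $\mu$, and (9) gives the reverse inequality. ∎

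### 4.2. Potentials over the Cat Map

For the rest of this section, $A$ is the automorphism of $\mathbb T^2$ induced by $\begin{pmatrix}2&1\\1&1\end{pmatrix}$. This matrix has eigenvalues $\gamma=(3+\sqrt5)/2$ and $\gamma^{-1}$, with orthonormal eigenvectors $e_u$ and $e_s$. We write $\partial_u,\partial_s$ for the corresponding directional derivatives, and $h:=\log\gamma=h_{\rm top}(A)$. The entropy-maximizing measure is Lebesgue measure $m$.

Let $\mathcal B$ be the Banach space of functions $\phi:\mathbb T^2\to\mathbb R$ for which $\partial_s^l\phi$ exists and is continuous for $0\le l\le6$, with norm $\|\phi\|_{\mathcal B}=\sum_{l=0}^6\|\partial_s^l\phi\|_\infty$. We measure regularity in the unstable direction by
$$v_k(\phi):=\sup\{|\phi(x+te_u)-\phi(x)|:x\in\mathbb T^2,\ |t|\le\gamma^{-k}\}.$$
The potentials we need belong to
$$\mathcal C:=\Big\{\phi\in\mathcal B:\ 0\le\int\phi\,d\mu\le h-h_\mu(A)\ \text{ for all }\mu\in\mathcal M_A\Big\}.$$
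This set is closed and convex, and it contains $0$. Every $\phi\in\mathcal C$ satisfies $\int\phi\,dm=0$ and $P(\phi)=h$.

**Lemma 2.** *Let $b_1,b_2,\ldots\ge0$ satisfy*
$$\sum_j2^{-j}b_j<\infty\qquad\text{and}\qquad\liminf_{j\to\infty}\frac{b_1+\dots+b_j}{j}>\log2.\tag{13}$$
*Let $f$ be smooth with $P(f)<h$, and let $\varepsilon>0$. Then there is $\phi\in\mathcal C$ such that $\int\phi\,d\mu\ge\int f\,d\mu-\varepsilon$ for all $\mu\in\mathcal M_A$, and*
$$v_k(\phi)\le C\gamma^{-k}+\sum_{j\ge1}2^{-j}\min\{b_j,C\gamma^{2^j-k}\}\qquad\text{for all }k\ge0.\tag{14}$$

*Proof.* For $b,t\ge0$, put $\chi_b(t):=\log(1-e^{-b}+e^{t-b})$. Then
$$\max\{0,t-b\}\le\chi_b(t)\le t,\qquad0\le\chi_b'\le1,\qquad\chi_b''=\chi_b'(1-\chi_b').$$
In particular, each derivative of $\chi_b$ of positive order is bounded uniformly in $b$ and $t$.

Let $p$ be a large integer, to be fixed below, and put $X_p:=\log(1+e^{S_{2^p}f})$. For $j>p$, define recursively
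$$Y_j:=X_{j-1}+X_{j-1}\circ A^{2^{j-1}},\qquad X_j:=\chi_{b_j}\circ Y_j,\qquad R_j:=Y_j-X_j.$$
These functions are smooth, with $X_j\ge0$ and $0\le R_j\le b_j$. Our potential is the uniformly convergent series
$$\phi:=2^{-p}X_p-\sum_{j>p}2^{-j}R_j.$$

*Step 1: regularity.* By induction, the $\partial_u$-derivatives of $X_j$, $Y_j$ and $R_j$ are bounded by
$$\|\partial_uf\|_\infty\sum_{i<2^j}\gamma^i\le\|\partial_uf\|_\infty\gamma^{2^j}.$$
Together with $0\le R_j\le b_j$, this proves (14).

For $l\ge1$, the chain rule gives
$$\|\partial_s^lY_j\|_\infty\le(1+\gamma^{-2^{j-1}})\|\partial_s^lX_{j-1}\|_\infty,$$
$$\|\partial_s^lX_j\|_\infty\le\|\partial_s^lY_j\|_\infty+q_l\big(\|\partial_sY_j\|_\infty,\dots,\|\partial_s^{l-1}Y_j\|_\infty\big),$$
where $q_l$ is a polynomial independent of $j$, and $q_1=0$. The product $\prod_j(1+\gamma^{-2^{j-1}})$ converges. By induction on $l$, these norms therefore grow at most polynomially in $j$. Hence the series for $\phi$ converges in $\mathcal B$.

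*Step 2: lower bounds for the integrals.* For $\mu\in\mathcal M_A$, we have $\int X_j\,d\mu=2\int X_{j-1}\,d\mu-\int R_j\,d\mu$. Telescoping gives
$$\int\phi\,d\mu=\lim_{j\to\infty}2^{-j}\int X_j\,d\mu\ge0.\tag{15}$$
Since $X_p\ge S_{2^p}f$, we also have $\int\phi\,d\mu\ge\int f\,d\mu-\sum_{j>p}2^{-j}b_j$. The last sum is less than $\varepsilon$ for large $p$.

*Step 3: the upper bound for the integrals.* Fix a coding of $A$. Let $W_j:\Sigma\to[0,\infty)$ be the function whose value on each $2^j$-cylinder is the maximum of $e^{X_j\circ\pi}-1$ on that cylinder. Put $z_j:=K\int W_j\,d\hat m$. From $e^{X_j}-1=e^{-b_j}(e^{Y_j}-1)$ we obtain
$$W_j\le e^{-b_j}\Big((1+W_{j-1})(1+W_{j-1}\circ\sigma^{2^{j-1}})-1\Big).$$
By (6), this implies
$$z_j\le e^{-b_j}z_{j-1}(2+z_{j-1}).\tag{16}$$

Write $B_j=b_1+\dots+b_j$. By (13), $B_j=o(2^j)$, and there is $\tau>\log2$ with $B_j\ge\tau j$ for all large $j$. Since $P(f)<h$, (5) and (6) give $\delta>0$ such that $z_p\le e^{-\delta2^p}$ for all large choices of $p$. We can thus fix $p$ so that Step 2 applies, $B_j\ge\tau j$ for $j\ge p$, and $z_pe^{B_p}\le e^\tau-2$. Induction with (16) then shows that
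$$z_j\le z_p\,e^{\tau(j-p)-(B_j-B_p)}\le z_pe^{B_p}\le e^\tau-2\qquad\text{for all }j\ge p.$$

Let $\hat\mu$ be an invariant lift of $\mu\in\mathcal M_A$, and let $n=2^j$. Summing over $n$-cylinders and using Jensen's inequality and (6), we find
$$nh_\mu(A)+\int X_j\,d\mu\le\sum_Q\hat\mu(Q)\log\frac{1+W_j|_Q}{\hat\mu(Q)}\le\log\sum_Q(1+W_j|_Q)\le nh+\log(K+z_j).$$
Divide by $n$ and let $j\to\infty$. By (15), $h_\mu(A)+\int\phi\,d\mu\le h$. Hence $\phi\in\mathcal C$. ∎

Splitting the sum in (14) according to whether $2^{j+1}\le k$ gives the simpler estimate
$$v_k(\phi)\le C\gamma^{-k/2}+\sum_{j:\,2^{j+1}>k}2^{-j}b_j.\tag{17}$$

### 4.3. From potentials to diffeomorphisms

We will reparametrize the unstable lines of $A$. The next lemma ensures that the reparametrizations fit together on the torus. We write $\|\cdot\|_1$ for the norm of $L^1(m)$.

**Lemma 3.** *Let $g$ be a function on $\mathbb T^2$ such that $\partial_s^lg$ exists and is continuous for $0\le l\le4$. Then*
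$$\int_0^1|g(x+te_u)|\,dt\le C(\|g\|_1+\|\partial_sg\|_1)\qquad\text{for all }x.\tag{18}$$
*Moreover, there is a continuous function $Gg$ with*
$$\partial_uGg=g-\int g\,dm,\qquad\|Gg\|_\infty\le C\sum_{l=0}^4\|\partial_s^lg\|_1.$$
*The constants are absolute. If $g\in\mathcal B$, then $\partial_s^lGg=G\partial_s^lg$ for $l=1,2$.*

*Proof.* For every $y$, we have $|g(y)|\le\int_0^1(|g|+|\partial_sg|)(y+se_s)\,ds$. Integrating over $y=x+te_u$ proves (18), since a unit square covers each point of the torus a bounded number of times.

Choose a smooth $\zeta\ge0$ with support in $(0,1)$ and integral $1$. Put
$$\bar g(x):=\int_0^1\zeta(t)g(x+te_u)\,dt,\qquad G_1g(x):=-\int_0^1\Big(\int_t^1\zeta\Big)g(x+te_u)\,dt.$$
Then $\partial_uG_1g=g-\bar g$, and (18) bounds $G_1g$.

For $0\ne\xi\in\mathbb Z^2$, write $\xi_u=\xi\cdot e_u$ and $\xi_s=\xi\cdot e_s$. Integration by parts shows that the Fourier coefficients $c_\xi$ of $\bar g$ satisfy
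$$|c_\xi|\le C\frac{\|g\|_1+\|\partial_s^4g\|_1}{(1+|\xi_u|)^4(1+|\xi_s|)^4}\le C|\xi|^{-4}\big(\|g\|_1+\|\partial_s^4g\|_1\big).$$
Also $|\xi_u\xi_s|=|\xi_1^2-\xi_1\xi_2-\xi_2^2|/\sqrt5\ge1/\sqrt5$, so $1/|\xi_u|\le\sqrt5|\xi|$. Hence the series
$$G_2g(x):=\sum_{\xi\ne0}\frac{c_\xi}{2\pi i\xi_u}e^{2\pi i\xi\cdot x}$$
converges absolutely, obeys the required bound, and satisfies $\partial_uG_2g=\bar g-\int g\,dm$.

Put $G=G_1+G_2$. This operator is linear and commutes with translations. Applying its bound to difference quotients proves the last assertion. ∎

**Lemma 4.** *Let $\phi\in\mathcal C$ satisfy $\max_\mu\int\phi\,d\mu<h$. Then there is a homeomorphism $H$ of $\mathbb T^2$ such that $T:=H\circ A\circ H^{-1}$ is a topologically mixing $C^1$-Anosov diffeomorphism with the following properties.*

*(i) The inverse $H^{-1}$ is Hölder continuous with exponent $h/(h+\|\phi\|_\infty)$.*

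*(ii) With $\psi:=\phi\circ H^{-1}$ and some Lipschitz function $w$, the derivative in the basis $(e_u,e_s)$ is*
$$DT=\begin{pmatrix}\gamma e^{-\psi}&\ \gamma^{-1}\,w\circ T-\gamma e^{-\psi}w\\0&\gamma^{-1}\end{pmatrix}.$$

*(iii) We have $\int\lambda^+\,d(H_*\mu)=h-\int\phi\,d\mu$ for all $\mu\in\mathcal M_A$, and $h_{\rm top}(T)=h_{\rm res}(T)=h$.*

*(iv) The map $T$ tends to $A$ in the $C^1$-topology as $\|\phi\|_{\mathcal B}\to0$.*

*Proof. Step 1: approximately conformal densities.* Put $Z_n:=\int e^{S_n\phi}dm$ and $\bar Z_N:=\sum_{n=0}^{N-1}Z_n$. Jensen's inequality gives $Z_n\ge1$. Since $P(\phi)=h$, (5) and (6) give $Z_n\le e^{o(n)}$. Thus $\bar Z_N$ grows subexponentially. As $\bar Z_{N+1}/\bar Z_N=1+Z_N/\bar Z_N$, we have $Z_N/\bar Z_N\to0$ along a subsequence. All limits in $N$ below are taken along this subsequence or a further one.

Consider the probability densities
$$\rho_N:=\bar Z_N^{-1}\sum_{n=0}^{N-1}e^{S_n\phi}.$$
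Because $A$ contracts $e_s$, we have $|\partial_s^lS_n\phi|\le2\|\phi\|_{\mathcal B}$ for $1\le l\le6$. Consequently,
$$|\partial_s^le^{S_n\phi}|\le\beta e^{S_n\phi},\qquad|\partial_s^l\rho_N|\le\beta\rho_N\qquad(1\le l\le6),\tag{19}$$
where $\beta$ depends only on $\|\phi\|_{\mathcal B}$ and tends to $0$ with it.

The error
$$r_N:=e^\phi\,\rho_N\circ A-\rho_N=(e^{S_N\phi}-1)/\bar Z_N$$
satisfies $\|r_N\|_1+\|\partial_sr_N\|_1\to0$. By (18), $r_N\to0$ in $L^1(I)$ for every bounded segment $I$ parallel to $e_u$. For each fixed $n$, it follows that
$$e^{S_n\phi}\rho_N\circ A^n-\rho_N=\sum_{i=0}^{n-1}e^{S_i\phi}\,r_N\circ A^i\to0\quad\text{in }L^1(I).\tag{20}$$

*Step 2: a new unstable coordinate.* We work on $\mathbb R^2$ and write $(u,s)$ for $ue_u+se_s$. Define
$$U_N(u,s):=u+G\rho_N(u,s)-G\rho_N(0,0).$$
Then $\partial_uU_N=\rho_N>0$. Lemma 3 and (19) give
$$|U_N-u|\le C_0,\qquad|\partial_sU_N|+|\partial_s^2U_N|\le C\beta,$$
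where $C_0$ is independent of $N$ and $C$ is absolute.

Apply Helly's selection theorem for each rational $s$, and then use the uniform Lipschitz bound in $s$. A subsequence of $(U_N)$ converges pointwise on $\mathbb R^2$ to a function $U$ that is nondecreasing in $u$. By the bound on $\partial_s^2U_N$, the derivative $w_0:=\partial_sU$ exists, is the pointwise limit of $\partial_sU_N$, and is uniformly Lipschitz in $s$. It satisfies $|w_0|\le C\beta$. Integrating $|\partial_s\rho_N|\le\beta\rho_N$ in $u$ and passing to the limit gives
$$|w_0(u',s)-w_0(u,s)|\le\beta\,|U(u',s)-U(u,s)|.\tag{21}$$

*Step 3: the conjugacy.* For a segment $I=[u,u']\times\{s\}$ of length $|I|>0$, put
$$\ell(I):=U(u',s)-U(u,s)=\lim_N\int_I\rho_N.$$
Then $\big|\ell(I)-|I|\big|\le2C_0$, and (20) yields
$$\gamma^{-n}e^{\min_IS_n\phi}\,\ell(A^nI)\le\ell(I)\le\gamma^{-n}e^{\max_IS_n\phi}\,\ell(A^nI).\tag{22}$$
By (2) and the hypothesis on $\phi$, there is $\delta>0$ such that
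$$S_n\phi\le n(h-\delta)+C\qquad\text{for all }n.\tag{23}$$
For $|I|\le1$, choose $n\ge0$ with $2C_0+1\le\gamma^n|I|<\gamma(2C_0+1)$. Then $1\le\ell(A^nI)\le C$. From (22) and (23) we obtain
$$C^{-1}|I|^{1+\|\phi\|_\infty/h}\le\ell(I)\le C|I|^{\delta/h}.\tag{24}$$

Hence $U$ is continuous and strictly increasing in $u$, and $H(u,s):=(U(u,s),s)$ is a homeomorphism of $\mathbb R^2$ fixing $0$. Since $H-\mathrm{id}$ is $\mathbb Z^2$-periodic, $H$ induces a homeomorphism of $\mathbb T^2$.

If $|H(u,s)-H(u',s')|\le t$, then $|s-s'|\le t$ and $|U(u,s)-U(u',s)|\le Ct$. With (24), this proves (i). With (21), it shows that $w:=w_0\circ H^{-1}$ is Lipschitz.

*Step 4: the derivative.* The lift of $T$ has the form $T(v,s)=(F(v,s),s/\gamma)$, where
$$F(U(u,s),s)=U(\gamma u,s/\gamma).$$
The difference quotients of $F$ in its first variable are the ratios $\ell(AI)/\ell(I)$. By (22) with $n=1$, the derivative $\partial_vF$ exists and equals the continuous function $\gamma e^{-\psi}$.

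For $v=U(u,s)$, we can write
$$\begin{aligned}F(v,s+t)-F(v,s)={}&\big[U(\gamma u,(s+t)/\gamma)-U(\gamma u,s/\gamma)\big]\\&-\big[F(U(u,s+t),s+t)-F(v,s+t)\big].\end{aligned}$$
Divide by $t$, apply the mean value theorem to the second bracket, and let $t\to0$. This gives $\partial_sF=\gamma^{-1}w\circ T-\gamma e^{-\psi}w$. Both partial derivatives are continuous and the matrix in (ii) is invertible. Thus $T$ is a $C^1$-diffeomorphism, and (ii) holds.

By (ii), the line fields $E^u=\mathbb Re_u$ and $E^s=\mathbb R(we_u+e_s)$ are invariant, with
$$|DT^n(Hx)e_u|=e^{nh-S_n\phi(x)},\qquad DT\,(we_u+e_s)=\gamma^{-1}\big((w\circ T)e_u+e_s\big).$$
By (23) and the boundedness of $w$, the map $T$ is Anosov, and $J\circ H=h-\phi$. Being conjugate to $A$, it is topologically mixing with topological entropy $h$. Since $\min_\mu\int\phi\,d\mu=0$, formula (8) gives $h_{\rm res}(T)=h$. This proves (iii).

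Finally, (iv) follows from (ii), the bound $|w|\le C\beta$, and $T(0)=0$. ∎

### 4.4. Optimality

We can now show that the factor $\kappa(T)$ in (9) cannot be lowered. This holds for any prescribed invariant measure other than the entropy-maximizing one, for which both sides of (9) vanish.

**Theorem 2.** *Let $\kappa\in(0,1)$, $\nu\in\mathcal M_A$ and $\varepsilon>0$. There is a $C^1$-Anosov diffeomorphism $T=H\circ A\circ H^{-1}$ of $\mathbb T^2$, whose derivative has modulus of continuity $O(1/\log(1/t))$, such that $h_{\rm top}(T)=h_{\rm res}(T)$, $\kappa(T)\le\kappa$, and the measure $\mu=H_*\nu$ satisfies*
$$h_{\rm top}(T)-\int\lambda^+d\mu\ \ge\ \kappa\,\big(h_{\rm top}(T)-h_\mu(T)\big)-\varepsilon.$$

*Proof.* Let $\delta>0$. By (1), after adding a constant, we find a smooth $f$ with $P(f)<h$ and $\int f\,d\nu>h-h_\nu(A)-\delta$. Apply Lemma 2 with the constant sequence $b_j=b:=(1+\delta)\log2$. We obtain $\phi_0\in\mathcal C$ with
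$$\int\phi_0\,d\nu\ge h-h_\nu(A)-2\delta.$$
By (17), $v_k(\phi_0)=O(1/k)$. By (14),
$$\sum_{k=0}^{n-1}v_k(\phi_0)\le C+\sum_{j\ge1}2^{-j}\min\{bn,\ b2^j+C\}\le b\log_2n+C=(1+\delta)\log n+C.\tag{25}$$

Put $\phi:=\frac{\kappa}{1+\delta}\phi_0$. Then $\phi\in\mathcal C$, and all of its integrals are at most $\kappa h<h$. Let $T$ be given by Lemma 4. Parts (i) and (ii) show that $DT$ has the stated modulus. Part (iii) gives the equality of the entropies and, if $\delta$ is small enough, the asserted inequality.

It remains to bound $\kappa(T)$. Suppose that $d(A^ix,A^iy)\le1/10$ for $0\le i<n$. Since $\gamma/10<1/2$, the shortest displacement vector between the two orbits evolves linearly. Thus $y=x+ae_u+a'e_s$ with $|a|\le\gamma^{-(n-1)}$ and $|a'|\le1$. By (25),
$$|S_n\phi(x)-S_n\phi(y)|\le\sum_{k=0}^{n-1}v_k(\phi)+2\|\partial_s\phi\|_\infty\le\kappa\log n+C.$$
Since $J\circ H=h-\phi$ and $H^{-1}$ is uniformly continuous, we get $V_N(\varepsilon')\le\kappa\log N+C$ for all small $\varepsilon'$. Hence $\kappa(T)\le\kappa$. ∎

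Varying the sequence $(b_j)$ gives the exact range of regularity for Kawan's conclusion.

**Theorem 3.** *Let $\omega$ be a modulus.*

*(a) If $\omega$ satisfies (W), then every topologically mixing Anosov diffeomorphism $T$ of class $C^{1+\omega}$ with $h_{\rm top}(T)=h_{\rm res}(T)$ satisfies $\int\lambda^+d\mu=h_{\rm top}(T)$ for all $\mu\in\mathcal M_T$.*

*(b) If $\omega$ does not satisfy (W), then every $C^1$-neighborhood of $A$ contains a topologically mixing Anosov diffeomorphism $T$ of class $C^{1+\omega}$ such that*
$$\int\lambda^+d\mu<\int\lambda^+d\mu_*=h_{\rm top}(T)=h_{\rm res}(T)\qquad\text{for all }\mu\in\mathcal M_T\setminus\{\mu_*\}.$$

*Proof.* Part (a) follows from Lemma 1 and Theorem 1. We prove (b).

*Step 1: choice of $(b_j)$.* Put $a_k:=\omega(\gamma^{-3k})$ for $k\ge1$. Multiplying $\omega$ by a constant, we may assume $a_1\le1$. Since (7) fails, there is $c\in(0,1]$ with $\sum_{k=1}^na_k\ge c\log n$ for all $n\ge1$.

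Fix $n$ and let $l=\lceil1/a_n\rceil$, so that $la_n\le2$. As $(a_k)$ is nonincreasing,
$$\sum_{k=1}^n(a_k-a_n)\ge\sum_{k=1}^l(a_k-a_n)\ge c\log(1/a_n)-2.\tag{26}$$
The left-hand side is $o(n)$, so $a_n\ge e^{-o(n)}$. In particular,
$$\gamma^{-k/2}=O(a_k).\tag{27}$$

Next, let $a_k':=\min\{a_k,1/k\}$. We have $a'_k=1/k$ for $l\le k\le n$, and $na'_n\le1$. Therefore
$$\sum_{k=1}^n(a'_k-a'_n)\ge\max\{0,\log(na_n)-2\}\ge c\log(na_n)-2.\tag{28}$$
The sequence $\tilde a_k:=a_k+a'_k$ is nonincreasing and satisfies $\tilde a_k\le2a_k$. Adding (26) and (28) gives
$$\sum_{k=1}^{n-1}k(\tilde a_k-\tilde a_{k+1})=\sum_{k=1}^n(\tilde a_k-\tilde a_n)\ge c\log n-4.\tag{29}$$

Define
$$b_j:=\frac8c\,2^j\big(\tilde a_{2^{j+1}}-\tilde a_{2^{j+2}}\big)\ge0.$$
The terms with $2^{j+1}\le k<2^{j+2}$ contribute at most $cb_j/2$ to the first sum in (29). Taking $n=2^{j+2}$, we find $b_1+\dots+b_j\ge2j\log2-C$. Telescoping gives
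$$\sum_{j:\,2^{j+1}>k}2^{-j}b_j\le\frac8c\tilde a_k\le\frac{16}ca_k.$$
Thus (13) holds. By (17) and (27), every potential obtained from Lemma 2 with this sequence satisfies $v_k=O(a_k)$.

*Step 2: one potential for all measures.* Let $(f_i)$ be a sequence of smooth functions with $P(f_i)<h$ that is uniformly dense among all such functions, with each term repeated infinitely often. Lemma 2 gives $\phi_i\in\mathcal C$ with $v_k(\phi_i)=O(a_k)$ and
$$\int\phi_i\,d\mu\ge\int f_i\,d\mu-1/i\qquad\text{for all }\mu\in\mathcal M_A.$$
If $\mu\ne m$, then $h_\mu(A)<h$. By (1), there is a smooth $f$ with $P(f)<h$ and $\int f\,d\mu>0$. Hence $\int\phi_i\,d\mu>0$ for some $i$.

Given $0<\varepsilon<\min\{1,h\}$, choose $t_i>0$ with
$$\sum_it_i\Big(1+\|\phi_i\|_{\mathcal B}+\sup_{k\ge1}\frac{v_k(\phi_i)}{a_k}\Big)\le\varepsilon.$$
Then $\phi:=\sum_it_i\phi_i$ belongs to $\mathcal C$. It satisfies $\|\phi\|_{\mathcal B}\le\varepsilon$, $v_k(\phi)\le a_k$ for $k\ge1$, and $\int\phi\,d\mu>0$ for all $\mu\ne m$.

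*Step 3: the diffeomorphism.* Let $T$ be given by Lemma 4. Part (iii) gives the asserted relations, with $\mu_*=H_*m$. By part (iv), $T$ lies in the given neighborhood if $\varepsilon$ is small.

By part (i), $H^{-1}$ is $\frac12$-Hölder continuous. For points $x,y$ at a small distance $t>0$, put $k=\lceil\frac13\log_\gamma(1/t)\rceil$. Then
$$d(H^{-1}x,H^{-1}y)\le Ct^{1/2}\le\gamma^{-k}\qquad\text{and}\qquad a_k\le\omega(t).$$
Using (27), we obtain
$$|\psi(x)-\psi(y)|\le v_k(\phi)+\|\partial_s\phi\|_\infty\gamma^{-k}\le Ca_k\le C\omega(t).$$
By part (ii), $T$ is of class $C^{1+\omega}$. ∎

**Example 1.** Apply Theorem 2 to the Dirac measure at the origin. We obtain an Anosov diffeomorphism with $h_{\rm top}=h_{\rm res}=\log\gamma$ and a fixed point at the origin. By Theorems 1 and 2, its unstable eigenvalue $\Lambda$ satisfies
$$\gamma^{1-\kappa}\le\Lambda\le e^\varepsilon\gamma^{1-\kappa}.$$
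Taking $\kappa$ close to $1$ and $\varepsilon$ small makes $\Lambda$ arbitrarily close to $1$. For a $C^2$-Anosov diffeomorphism conjugate to $A$, equality of the two entropies would force $\Lambda=\gamma$ by [4].

## 5. Concluding remarks

For topologically mixing Anosov diffeomorphisms, the uniformity forced by $h_{\rm top}=h_{\rm res}$ is governed by the growth of distortion. Inequality (9) gives the optimal bound for each distortion exponent in $[0,1)$, and (W) describes exactly the moduli that guarantee constant exponent sums. For every other modulus, there are systems with nonconstant exponents for which robust and non-robust state estimation have the same critical channel capacity.

We have studied the constancy assertion of [4], not its accompanying assertion that $\mu_*$ is an SRB measure. The volume-preserving case is also only partly settled. Corollary 1 gives rigidity when $\kappa(T)<1$, but we do not know whether a volume-preserving, topologically mixing $C^1$-Anosov diffeomorphism with $\kappa(T)\ge1$ can have equal entropies and nonconstant exponent sums.
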